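\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Post}{\mathrm{Post}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title[Symbolic Models of Bounded Size]{Symbolic Models of Bounded Size for Interconnected Linear Systems: Positive Specifications on Graphs with Property A}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we reduce temporal logic synthesis for a class of interconnected systems to a finite game whose size is bounded independently of the number $N$ of subsystems. The subsystems are linear, have convex constraints and bounded disturbances, and come from a fixed finite catalogue. They are coupled along bounded-degree graphs with property A, such as rings, grids, and planar graphs. Propositions are products of convex regions, and specifications are positive: making more propositions true never violates them. For fixed disturbance margins $\eps>\eps'\ge0$, we first construct a game that is won whenever some centralized controller succeeds with margin $\eps$. Then, we refine every winning strategy into local controllers and a coordinator that succeed with margin $\eps'$. No stability or small-gain condition is required. For rational polyhedral data the game is computed in time linear in $N$, with very large constants. Positivity cannot be dropped, since avoiding one product region is EXPTIME-hard on chains even with a fixed margin. Finally, we obtain a cutoff for rings of identical subsystems, beyond which a common clock replaces the coordinator.
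\end{abstract}

\maketitle

\section{Introduction}
Finite abstractions, also called symbolic models, turn controller synthesis for temporal logic specifications into a game on a finite graph. Liu \cite{Liu} showed that this reduction can be robustly complete: given two disturbance levels, one finite model yields a controller for the smaller level whenever one exists for the larger. The model discretizes the whole state set, so it grows exponentially with the number $N$ of subsystems. Compositional methods such as \cite{PPD,SZ} build one model per subsystem under small-gain type conditions. Solving those models separately is in general incomplete, while their product is again exponential.

Jagtap, Swikir, and Zamani \cite{JSZ} avoid discretization. They consider co-B\"uchi automata over products of local regions and compose local control barrier functions under a small-gain condition. Their method is sound, but its failure does not show that no controller exists. Other scalable results concern different settings. Nilsson and Ozay \cite{NO} use one abstraction for many subsystems under counting constraints, provided the subsystems are incrementally stable and dynamically decoupled. Bertrand et al.\ \cite{BDGGG} decide a synchronization objective for all population sizes, for non-interacting finite-state agents with a common input. Shin et al.\ \cite{SLQWA} prove that distributed controllers are nearly optimal for coupled linear systems with quadratic costs and no constraints.

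This work asks when the synthesis problem of \cite{JSZ} has a solution that is both scalable and robustly complete. We consider linear subsystems from a finite catalogue, with convex constraints and regions, on bounded-degree graphs with property A. The coupling may be strong and the subsystems may be unstable. We prove that every such network contains a set of boundedly many subsystems, called a kernel, whose symbolic model is sound and robustly complete for the entire network (Theorem~\ref{thm:main}). The same model serves all positive specifications, including all linear temporal logic (LTL) formulae without negation. For rational polyhedral data it is computed in time $O(N)$. We know of no earlier robustly complete abstraction of dynamically coupled networks whose size is independent of $N$. The constants are far too large for direct implementation.

The restriction to positive specifications is needed. The basic task in \cite{JSZ} is to avoid a product set, and we show that this task is EXPTIME-hard on linear chains with a fixed margin (Theorem~\ref{thm:hard}). Among invariance specifications, positivity is thus exactly the boundary of tractability in our setting.

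The main new step is Lemma~\ref{lem:sample}. It lets finitely many simulated copies of a linear system stand in for arbitrarily many real copies over an infinite horizon. It combines the even splitting of a population, as in \cite{BDGGG}, with the trimmed convex hulls of \cite{KM}. We also borrow the averaging of local solutions of convex problems from \cite{FKMS}, and the counting of neighborhoods up to a threshold from first-order model checking \cite{Seese}.

Finally, we give two case studies. The first covers the circular building of \cite{JSZ} and yields a robust analogue, for positive specifications, of the cutoff theorems for finite-state rings \cite{EN}. The second shows that this cutoff must be exponential in the inverse margin.

\section{Notation and Preliminaries}
\subsection{Notation}
We write $[1;N]=\{1,\dots,N\}$. The symbol $\norm{\cdot}$ stands for the infinity norm and its induced matrix norm, and $\Ball$ for the closed unit ball in the relevant dimension. Sums of sets are Minkowski sums, and $E^\delta:=E+\delta\Ball$. For families of vectors $x_i$ and sets $E_i$, we put $x_S=(x_i)_{i\in S}$ and $E_S=\prod_{i\in S}E_i$. Adjacency in an undirected graph is written $i\sim j$.

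We use the cancellation law \cite{Rad}: if $C$ is nonempty, compact, and convex, then
\begin{equation}\label{eq:cancel}
z+\delta\Ball\subseteq C+\delta\Ball\quad\Longrightarrow\quad z\in C.
\end{equation}
It follows by comparing support functions.

\subsection{Interconnected Control Systems}
Fix a finite set $\Pi$ of atomic propositions.

\begin{definition}
A \emph{network} consists of a graph $G$ on $V=[1;N]$ and subsystems
\begin{equation}\label{eq:dyn}
x_i(k+1)=A_ix_i(k)+B_iu_i(k)+\sum_{j\sim i}A_{ij}w_{ij}(k)+d_i(k+1),\qquad i\in V,
\end{equation}
with states $x_i\in\R^n$, external inputs $u_i\in\R^{n_u}$, and internal inputs $w_{ij}=x_j$. Subsystem $i$ has a compact convex constraint set $Z_i\subseteq\R^{n+n_u}$, nonempty compact initial and disturbance sets $I_i,D_i\subseteq\R^n$, and a convex region $X_{i,p}\subseteq\R^n$ for each $p\in\Pi$.
\end{definition}

To treat initial states and disturbances together, we set $E_i(0)=I_i$ and $E_i(k)=D_i$ for $k\ge1$.

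\begin{assumption}\label{as:cat}
The tuples $(A_i,B_i,Z_i,I_i,D_i,(X_{i,p})_{p\in\Pi})$ and the matrices $A_{ij}$ belong to a fixed finite catalogue.
\end{assumption}

The catalogue entries may be placed on the graph in any pattern. Remark~\ref{rem:het} deals with networks in which all subsystems differ.

\begin{assumption}\label{as:graph}
The graph $G$ belongs to a fixed class $\mathcal G$ of bounded degree with \emph{property A}. That is, for each $\theta>0$ there is an integer $r$ such that every graph in $\mathcal G$ admits weights $\varphi_a(i)\ge0$, $a,i\in V$, with
\begin{equation}\label{eq:weights}
\sum_a\varphi_a(i)=1,\qquad \varphi_a(i)=0\ \text{ if }i\notin P_a,\qquad \sum_a|\varphi_a(i)-\varphi_a(j)|\le\theta\ \text{ if }i\sim j,
\end{equation}
where $P_a$ is the set of vertices within distance $r$ of $a$.
\end{assumption}

Property A is due to Yu \cite{Yu}. It holds for classes of uniformly subexponential growth, including grids of fixed dimension \cite{Tu}, and for planar graphs of bounded degree \cite{Elek}. On a ring with $N>2r+1$, the weights $\varphi_a(i)=1/(2r+1)$ for $i\in P_a$ give $\theta=2/(2r+1)$.

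We fix an integer $\kappa\ge1$, depending only on the catalogue and the degree bound, such that
\[
Z_i,\ I_i,\ D_i\subseteq\kappa\Ball,\qquad \norm{A_i}+\norm{B_i}+\sum_{j\sim i}\norm{A_{ij}}\le\kappa .
\]

\subsection{Class of Specifications}
As in \cite{JSZ}, propositions correspond to product sets. The label of a state is
\[
L(x)=\{p\in\Pi\mid x_i\in X_{i,p}\text{ for all }i\in V\}.
\]

\begin{definition}
A \emph{specification} is a set $\Omega\subseteq(2^\Pi)^\omega$. It is \emph{positive} if $\sigma\in\Omega$ and $\sigma_k\subseteq\sigma'_k$ for all $k$ imply $\sigma'\in\Omega$.
\end{definition}

Every LTL formula built from propositions by conjunction, disjunction, next, until, and release is positive. Examples are persistence $\Diamond\square p$, repeated visits $\square\Diamond p\wedge\square\Diamond q$, and the response property $\square(p\vee\Diamond q)$. The last one says that whenever some subsystem is outside its $p$-region, all subsystems eventually meet in their $q$-regions. Disjunctions and the timing of visits make these problems nonconvex.

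\subsection{Satisfaction of Specifications}
A \emph{policy} maps each history $x(0),\dots,x(k)$ to an input $u(k)$. It may be centralized and nonlinear, and may use unbounded memory.

\begin{definition}
A \emph{run with margin $\eps$} is a solution of \eqref{eq:dyn} with $x_i(0)\in I_i^\eps$ and $d_i(k)\in D_i^\eps$ for all $i$ and $k\ge1$. A policy \emph{enforces $\Omega$ with margin $\eps$} if each of its runs with margin $\eps$ satisfies $(x_i(k),u_i(k))\in Z_i$ for all $i,k$, and $(L(x(k)))_{k\ge0}\in\Omega$. If such a policy exists, $\Omega$ is \emph{$\eps$-realizable}.
\end{definition}

\subsection{Problem Definition}
Fix margins $0\le\eps'<\eps\le1$. Following \cite{Liu}, we allow a gap between the two possible answers.

\begin{problem}\label{prob}
Given a network and a specification $\Omega$, either establish that $\Omega$ is $\eps'$-realizable, or establish that it is not $\eps$-realizable.
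\end{problem}

In the first case we will also describe a policy. Throughout, we put
\begin{equation}\label{eq:par}
\eta=(\eps-\eps')/4,\qquad\theta=\eta/\kappa^2,
\end{equation}
and take the radius $r$ that Assumption~\ref{as:graph} provides for this $\theta$.

\section{Symbolic Model}
In this section, we attach a finite game to any set of subsystems. Compositional methods usually treat internal inputs from outside the set as adversarial. Here the controller chooses them.

\begin{definition}
The \emph{cooperative subnetwork} on $S\subseteq V$ has state $z=(z_i)_{i\in S}$. Its input $v$ consists of the $u_i$ with $i\in S$ and the $w_{ij}$ with $i\in S$, $j\sim i$, $j\notin S$. For neighbors $j\in S$ we set $w_{ij}=z_j$. Its transition map, constraint set, and labeling are
\begin{align*}
F_S(z,v)&=\Big(A_iz_i+B_iu_i+\sum_{j\sim i}A_{ij}w_{ij}\Big)_{i\in S},\\
\mathcal Z_S&=\{(z,v)\mid (z_i,u_i)\in Z_i\text{ and }\norm{w_{ij}}\le\kappa\text{ for all }i\in S,\ j\sim i\},\\
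L_S(z)&=\{p\in\Pi\mid z_i\in X_{i,p}\text{ for all }i\in S\}.
\end{align*}
\end{definition}

The map $F_S$ is linear, the set $\mathcal Z_S$ is convex, and $F_S(\mathcal Z_S)\subseteq\kappa^2\Ball$. Let $Y=(\eta\mathbb Z)^{n|S|}\cap\kappa^2\Ball$. Rounding toward zero takes each point of $\kappa^2\Ball$ to a point of $Y$ within distance $\eta$. Define
\[
\Post(\zeta)=\{y\in Y\mid\exists v:\ (\zeta,v)\in\mathcal Z_S,\ \norm{F_S(\zeta,v)-y}\le\eta\}.
\]

\begin{definition}
The \emph{symbolic model} $\Gamma(S)$ is the following game, started at $y(0)=0$. In round $k\ge0$, the environment chooses
\[
\zeta(k)\in y(k)+E_S(k)^{\eps-\eta},
\]
and the controller answers with $y(k+1)\in\Post(\zeta(k))$. A controller strategy is \emph{winning for $\Omega$} if it always has an answer and every resulting play satisfies $(L_S(\zeta(k)))_{k\ge0}\in\Omega$.
\end{definition}

A move $\zeta$ matters only through the pair $(L_S(\zeta),\Post(\zeta))$. Identifying moves with the same pair does not change the winner. Hence $\Gamma(S)$ is a game on a finite graph, whose vertices are an initial vertex, the points of $Y$, and those pairs. Its size is bounded in terms of $|S|$, $n$, $|\Pi|$, $\kappa$, and $\eta$.

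\begin{proposition}\label{prop:complete}
If a positive specification $\Omega$ is $\eps$-realizable, then for every $S\subseteq V$ the controller wins $\Gamma(S)$ for $\Omega$.
\end{proposition}

\begin{proof}
Take a policy that enforces $\Omega$ with margin $\eps$. The controller maintains a run $x$ of this policy, with margin $\eps$, such that $x_S(k)=\zeta(k)$. It obtains $x(0)$ by completing $\zeta(0)$ with arbitrary points of $I_i$, $i\notin S$.

At time $k$, let $v$ consist of the policy's inputs on $S$ and the values $w_{ij}=x_j(k)$. The policy respects all constraints, so $(\zeta(k),v)\in\mathcal Z_S$. The controller answers with the rounding $y(k+1)$ of $F_S(\zeta(k),v)$. The next move then lies in
\[
y(k+1)+D_S^{\eps-\eta}\subseteq F_S(\zeta(k),v)+D_S^{\eps}.
\]
Thus it is produced by an allowed disturbance on $S$, which we complete arbitrarily outside $S$. The trace of $x$ lies in $\Omega$, and $L(x(k))\subseteq L_S(\zeta(k))$ for all $k$. Positivity gives the claim.
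\end{proof}

The converse fails for a general $S$, since the game ignores most disturbances and assumes helpful neighbors. We next choose a set $S$ of bounded size for which the converse holds with margin $\eps'$.

\section{Construction of the Kernel}
\subsection{Representative Samples}
Consider $m$ simulated copies of a linear system, whose disturbances we may choose. We want each real copy to stay in their convex hull, whatever disturbance it receives. Splitting the simulated copies among the possible disturbances would exhaust them after finitely many steps. The next lemma avoids this by restricting the convex weights, so that a small part of the past is forgotten at every step.

For a set $\Lambda$ of probability vectors in $\R^m$ and a tuple of vectors $\mathbf y=(y_1,\dots,y_m)$, we write $\lambda\mathbf y=\sum_l\lambda_ly_l$ and $\Lambda\mathbf y=\{\lambda\mathbf y\mid\lambda\in\Lambda\}$.

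\begin{lemma}\label{lem:sample}
Let $\bar n\ge1$ be an integer, let $\varrho\ge1$, and put
\begin{equation}\label{eq:m}
s=\lceil8\varrho/\eta\rceil^{\bar n},\qquad T=\lceil16\varrho/\eta\rceil,\qquad m=Ts^2(2s)^T .
\end{equation}
There is a nonempty polytope $\Lambda$ of probability vectors in $\R^m$ with the following property. In any dimension at most $\bar n$, for every nonempty $E\subseteq\varrho\Ball$ and all $y_1,\dots,y_m\in\varrho\Ball$, there are $e_1,\dots,e_m\in E$ such that
\begin{equation}\label{eq:sample}
\Lambda\mathbf y+E\subseteq\Lambda(\mathbf y+\mathbf e)+\eta\Ball .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Lambda_h$ be the set of probability vectors with all entries at most $(2s)^h/m$. In particular, $\Lambda_0$ consists of the uniform vector. Define
\[
\Lambda=\frac1T\big(\Lambda_0+\Lambda_1+\dots+\Lambda_{T-1}\big).
\]
Partition $\varrho\Ball$ into at most $s$ cells of diameter at most $\eta/4$. Choose $\delta_1,\dots,\delta_s\in E$, with repetitions allowed, so that each cell meeting $E$ contains one of them. Group the indices $l$ by the cell containing $y_l$. Within each group, assign the numbers $1,\dots,s$ cyclically, and set $e_l=\delta_c$ when $l$ receives the number $c$.

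Call a group $C$ large if $|C|\ge s$. In a large group, each number occurs at least $\lfloor|C|/s\rfloor\ge|C|/(2s)$ times. The other groups contain fewer than $s^2$ indices in total.

Fix $e\in E$ and choose $c$ with $\norm{\delta_c-e}\le\eta/4$. We claim that for $h<T$ and $\lambda\in\Lambda_h$ there is $\mu\in\Lambda_{h+1}$ with
\begin{equation}\label{eq:step}
\norm{\mu(\mathbf y+\mathbf e)-\lambda\mathbf y-e}\le5\eta/8 .
\end{equation}
To define $\mu$, spread the $\lambda$-mass of each large group $C$ uniformly over its indices numbered $c$, and keep $\lambda$ on the other groups. The new entries are at most
\[
\frac{|C|(2s)^h/m}{|C|/(2s)}=\frac{(2s)^{h+1}}m,
\]
so $\mu\in\Lambda_{h+1}$. Mass moves only within groups, so $\norm{\mu\mathbf y-\lambda\mathbf y}\le\eta/4$. The groups that are not large carry mass at most $s^2(2s)^h/m\le1/T$. Therefore
\[
\norm{\mu\mathbf e-e}\le\eta/4+2\varrho/T\le3\eta/8,
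\]
which proves \eqref{eq:step}.

Now let $\lambda=\frac1T\sum_{h=0}^{T-1}\lambda^h$ with $\lambda^h\in\Lambda_h$, and obtain $\mu^{h+1}\in\Lambda_{h+1}$ from each $\lambda^h$ as above. By averaging, \eqref{eq:step} holds for $\lambda$ and $\frac1T\sum_{h=1}^{T}\mu^h$. Replacing $\mu^T$ by the uniform vector turns the latter into an element $\mu$ of $\Lambda$. Since $\norm{y_l+e_l}\le2\varrho$, the replacement moves the weighted average by at most $4\varrho/T\le\eta/4$. Thus $\norm{\mu(\mathbf y+\mathbf e)-\lambda\mathbf y-e}\le\eta$. The tuple $\mathbf e$ was chosen before $e$ and $\lambda$, so \eqref{eq:sample} follows.
\end{proof}

From now on, $m$ and $\Lambda$ are those of Lemma~\ref{lem:sample} for $\varrho=\kappa^2+1$ and for $\bar n$ equal to $n$ times the largest size of a radius-$r$ ball in $\mathcal G$.

\subsection{Selection of Subsystems}
Two vertices $a,b$ have the same \emph{type} if the cooperative subnetworks on $P_a$ and $P_b$ are isomorphic. This means that they coincide, with all matrices and sets, after renaming vertices and boundary inputs. We fix an identification of each ball with a reference ball of its type. Under Assumptions~\ref{as:cat} and~\ref{as:graph}, the number of types is at most a constant $t$.

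\begin{definition}\label{def:kernel}
Split the types that occur in the network into \emph{rare} and \emph{frequent} ones. Let $R$ be the set of all vertices of rare type, and call $P_0=\bigcup_{a\in R}P_a$ the \emph{core}. For each frequent type $\tau$, choose $m$ balls $P_{\tau,1},\dots,P_{\tau,m}$ of that type, called \emph{samples}. If the core and the samples are pairwise disjoint and no edge joins two of them, their union $S$ is a \emph{kernel}.
\end{definition}

The cooperative subnetwork on a kernel is the product of those on its core and its samples.

\begin{lemma}\label{lem:kernel}
Under Assumptions~\ref{as:cat} and~\ref{as:graph}, there is a constant $K$, depending only on the catalogue, $\mathcal G$, and $\eps-\eps'$, such that every network has a kernel with at most $K$ vertices. One can be found in time $O(N)$.
\end{lemma}

\begin{proof}
Let $M$ bound the size of balls of radius $2r+1$ in $\mathcal G$, and start with $R=\emptyset$. While some type occurring outside $R$ has at most $M(|R|+tm)$ vertices, declare it rare and add all its vertices to $R$. There are at most $t$ steps, and each multiplies $|R|+tm$ by at most $M+1$. At the end,
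\[
|R|+tm\le(M+1)^t\,tm .
\]
Declare the remaining types frequent. Each of them has more than $M(|R|+tm)$ vertices.

Choose the sample centers one at a time, each at distance greater than $2r+1$ from $R$ and from the earlier centers. At most $M(|R|+tm)$ vertices are ever excluded, so a center of the required type is always available. This gives a kernel with at most $K=M(M+1)^t\,tm$ vertices. The type of a vertex is computed in constant time, and the rest takes boundedly many passes over $V$.
\end{proof}

\section{Formal Synthesis using the Kernel}
\subsection{Control Policy}\label{sec:policy}
Fix a kernel $S$, a winning strategy in $\Gamma(S)$, and weights satisfying \eqref{eq:weights}. We write a vector $y$ on $S$ as a core part $y_0$ and tuples $\mathbf y_\tau=(y_{\tau,1},\dots,y_{\tau,m})$ of sample parts. We write $E_\tau(k)$ for the set $E_P(k)$ of the reference ball $P$ of type $\tau$.

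Let $J=\{0\}\cup(V\setminus R)$ and $\varphi_0(i)=\sum_{a\in R}\varphi_a(i)$. By the triangle inequality, \eqref{eq:weights} also holds with $a$ ranging over $J$. Terms with zero weight are omitted from the sums below.

The policy has one \emph{unit} for each $a\in J$. Unit $0$ is the \emph{coordinator}, and every other unit is located at its vertex $a$. Unit $a$ stores a prediction $\hat y_a(k)$ of the state on $P_a$, with $\hat y_a(0)=0$. At time $k$ the policy performs the following steps.
\begin{enumerate}
\item Subsystem $i$ computes its prediction error
\[
\hat d_i=x_i(k)-\sum_{a\in J}\varphi_a(i)\hat y_{a,i}(k).
\]
Each unit sets $z_a=\hat y_a(k)+\hat d_{P_a}$.
\item For each frequent type $\tau$, let $\mathbf e_\tau$ be given by Lemma~\ref{lem:sample} for $\mathbf y_\tau(k)$ and $E=E_\tau(k)^{\eps-\eta}$. The coordinator enters the move $\zeta(k)$ with parts
\[
\zeta_0=z_0,\qquad \boldsymbol\zeta_\tau=\mathbf y_\tau(k)+\mathbf e_\tau
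\]
into the game, and broadcasts the answer $y(k+1)$ of the strategy.
\item Inputs $v_0$ and $v_{\tau,l}$ witnessing $y(k+1)\in\Post(\zeta(k))$ are selected, separately for the core and for each sample.
\item Each unit $a\ne0$, of type $\tau$, finds $\lambda\in\Lambda$ with $z_a=\lambda\boldsymbol\zeta_\tau$ and sets $v_a=\sum_l\lambda_lv_{\tau,l}$.
\item Subsystem $i$ applies $u_i(k)=\sum_{a\in J}\varphi_a(i)u_{a,i}$, where $u_{a,i}$ is the external input of $i$ in $v_a$. Each unit sets $\hat y_a(k+1)=F_{P_a}(z_a,v_a)$.
\end{enumerate}

All selections follow fixed rules. The sample states $\zeta_{\tau,l}$ are simulated and use no measurements from the sample balls. They and the inputs $v_{\tau,l}$ depend only on $y(k)$, $y(k+1)$, and whether $k=0$, so every unit can recover them from the broadcast. We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:cat} and~\ref{as:graph} hold, and let $0\le\eps'<\eps\le1$. Every network has a kernel $S$ for which $|S|$ and the size of $\Gamma(S)$ are bounded by constants depending only on the catalogue, $\mathcal G$, and $\eps-\eps'$. For every kernel $S$ and every positive specification $\Omega$, the following hold.
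\begin{enumerate}
\item[(i)] If $\Omega$ is $\eps$-realizable, then the controller wins $\Gamma(S)$ for $\Omega$.
\item[(ii)] For every strategy that wins $\Gamma(S)$ for $\Omega$, the above policy enforces $\Omega$ with margin $\eps'$.
\end{enumerate}
Apart from broadcasting one element of $Y$ per step, the coordinator exchanges data only with the core. Every other unit exchanges data only with subsystems within distance $r$.
\end{theorem}

\begin{proof}
The size bound follows from Lemma~\ref{lem:kernel}, part (i) is Proposition~\ref{prop:complete}, and the communication pattern is visible in Steps 1--5. It remains to prove (ii).

Consider any initial state and disturbances with margin $\eps'=\eps-4\eta$. We show by induction that all steps can be carried out and that, at every time $k$,
\begin{align}
&\hat y_0(k)\in y_0(k)+\eta\Ball,\qquad \hat y_a(k)\in\Lambda\mathbf y_\tau(k)+\eta\Ball\quad\text{for }a\in J\setminus\{0\}\text{ of type }\tau,\label{eq:H1}\\
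&\hat d_i\in E_i(k)^{\eps-3\eta}\quad\text{for all }i\in V.\label{eq:H2}
\end{align}
At $k=0$ these hold because $y(0)$ and all predictions vanish and $\hat d_i=x_i(0)$. Assume that they hold at time $k$.

\emph{The steps are feasible.} By \eqref{eq:H1} and \eqref{eq:H2}, we have $z_0\in y_0(k)+E_{P_0}(k)^{\eps-2\eta}$. The sample parts of $\zeta(k)$ are legal by construction. Thus $\zeta(k)$ is a legal move, and the strategy answers it. Step 3 is possible because the cooperative subnetwork on $S$ is a product. For a unit $a\neq0$ of type $\tau$, relations \eqref{eq:H1}, \eqref{eq:H2}, and \eqref{eq:sample} give
\[
z_a+\eta\Ball\subseteq\Lambda\mathbf y_\tau(k)+E_\tau(k)^{\eps-\eta}\subseteq\Lambda\boldsymbol\zeta_\tau+\eta\Ball .
\]
The set $\Lambda\boldsymbol\zeta_\tau$ is a polytope, so \eqref{eq:cancel} yields $z_a\in\Lambda\boldsymbol\zeta_\tau$. Hence Step 4 is possible.

\emph{Constraints and labels are preserved.} For $a\ne0$, the pair $(z_a,v_a)$ is a convex combination of the pairs $(\zeta_{\tau,l},v_{\tau,l})$. Therefore $(z_a,v_a)\in\mathcal Z_{P_a}$, and this also holds for $a=0$ by Step 3. Steps 1 and 5 give the identity
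\begin{equation}\label{eq:avg}
(x_i(k),u_i(k))=\sum_{a\in J}\varphi_a(i)\,(z_{a,i},u_{a,i}).
\end{equation}
Convexity of $Z_i$ now implies $(x_i(k),u_i(k))\in Z_i$. Likewise, if $p\in L_S(\zeta(k))$, then $z_{a,i}\in X_{i,p}$ for all $a\in J$ and $i\in P_a$. By \eqref{eq:avg}, $x_i(k)\in X_{i,p}$ for all $i$. Thus
\begin{equation}\label{eq:labels}
L_S(\zeta(k))\subseteq L(x(k)).
\end{equation}

\emph{The induction continues.} Relation \eqref{eq:H1} at time $k+1$ follows from Steps 3--5 and linearity of $F_{P_a}$. For \eqref{eq:H2}, let $w_{a,ij}$ be the internal inputs determined by $(z_a,v_a)$. By \eqref{eq:dyn} and \eqref{eq:avg}, the prediction error at time $k+1$ equals
\begin{equation}\label{eq:err}
d_i(k+1)+\sum_{j\sim i}A_{ij}\Big(x_j(k)-\sum_{a\in J}\varphi_a(i)w_{a,ij}\Big).
\end{equation}
Fix $j\sim i$. Put $\omega_a=z_{a,j}$ if $j\in P_a$, put $\omega_a=w_{a,ij}$ if $i\in P_a$ and $j\notin P_a$, and put $\omega_a=0$ otherwise. Then $\norm{\omega_a}\le\kappa$, and $w_{a,ij}=\omega_a$ whenever $i\in P_a$. By \eqref{eq:avg}, the bracket in \eqref{eq:err} is
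\[
\sum_{a\in J}\big(\varphi_a(j)-\varphi_a(i)\big)\omega_a,
\]
which has norm at most $\kappa\theta$. Hence \eqref{eq:err} is within $\kappa^2\theta=\eta$ of $d_i(k+1)\in D_i^{\eps-4\eta}$. This proves \eqref{eq:H2} at time $k+1$.

The moves $\zeta(k)$ form a play of the winning strategy, so their trace lies in $\Omega$. By \eqref{eq:labels} and positivity, so does the trace of $x$.
\end{proof}

\begin{remark}
The distance from $z_a$ to $\Lambda\boldsymbol\zeta_\tau$ acts as a local barrier function, indexed by the position of the game. As in \cite{JSZ}, the policy keeps the maximum of the local functions in a sublevel set. Here these functions depend on the states stored by the units, and the coupling error in \eqref{eq:err} is absorbed by the margin. This is why no small-gain condition appears.
\end{remark}

\begin{remark}\label{rem:het}
Assumption~\ref{as:cat} can be replaced by fixed $n$, $n_u$, and $\kappa$, if in (ii) the sets $Z_i$ and $X_{i,p}$ are enlarged by some $\delta\in(0,(\eps-\eps')/4)$. Replace $Z_i$ and $X_{i,p}\cap\kappa\Ball$ by the convex hulls of the closed cells of a $\delta$-grid that they meet. Replace $I_i$ and $D_i$ by the unions of the cells that they meet. Each new set contains the old one and lies in its $\delta$-enlargement. Round the matrices to a grid so that the right side of \eqref{eq:dyn} changes by at most $\delta$ on $(\kappa+1)\Ball$. The rounded data lie in a finite catalogue. As long as states and inputs remain in $(\kappa+1)\Ball$, a run of either network with margin $\mu$ is a run of the other with margin $\mu+2\delta$. It then suffices to apply Theorem~\ref{thm:main} to the rounded network with margins $\eps-2\delta$ and $\eps'+2\delta$.
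\end{remark}

\subsection{Computation of the Symbolic Model}
Call a catalogue \emph{rational polyhedral} if its matrices are rational and its sets are finite Boolean combinations of rational half-spaces.

\begin{corollary}\label{cor:alg}
Fix a finite rational polyhedral catalogue, a class $\mathcal G$ as in Assumption~\ref{as:graph}, and rational margins $0\le\eps'<\eps\le1$. Let $\Omega$ be positive and given by a deterministic parity automaton with state set $Q$. Then Problem~\ref{prob} reduces in time $O(N+|Q|)$ to one parity game with $O(|Q|)$ vertices and edges. For a co-B\"uchi automaton, it is solved in time $O(N+|Q|^2)$. If the game is won, a strategy with $O(|Q|)$ memory states suffices in Theorem~\ref{thm:main}(ii).
\end{corollary}

\begin{proof}
Compute a kernel by Lemma~\ref{lem:kernel}. Whether a given pair $(L_S(\zeta),\Post(\zeta))$ can occur at a given position is a sentence of linear real arithmetic. There are boundedly many such sentences, each of bounded size, so $\Gamma(S)$ is built in constant time. Its product with the automaton is the required parity game. Parity games have positional winning strategies, and co-B\"uchi games are solved in time proportional to the product of the numbers of vertices and edges \cite{GTW}. Theorem~\ref{thm:main} turns the outcome into an answer to Problem~\ref{prob}.
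\end{proof}

This procedure uses $r$ but does not use the weights. They are needed only to run the policy, and \eqref{eq:weights} is a linear feasibility problem of size $O(N)$.

\subsection{Specifications That Are Not Positive}
An \emph{invariance specification} has the form $\Psi^\omega$ with $\Psi\subseteq2^\Pi$. If $\Psi$ is closed under supersets, Corollary~\ref{cor:alg} solves Problem~\ref{prob} in linear time. The next theorem covers every other $\Psi$, including the avoidance specification $\square\neg q$.

\begin{theorem}\label{thm:hard}
Suppose that $\Psi$ is not closed under supersets. There are a finite rational polyhedral catalogue, with boxes as initial and disturbance sets, and a rational $\eps>0$ such that the following holds. For networks on paths, it is EXPTIME-hard to distinguish the case where $\Psi^\omega$ is $\eps$-realizable from the case where it is not $0$-realizable. In particular, no polynomial-time algorithm solves Problem~\ref{prob} for these data with $\eps'=0$.
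\end{theorem}

\begin{proof}
Choose $\sigma\in\Psi$ and $q\in\Pi$ with $\sigma\cup\{q\}\notin\Psi$. Put $X_{i,p}=\R^n$ for $p\in\sigma$, and $X_{i,p}=\emptyset$ for $p\notin\sigma\cup\{q\}$. The specification becomes $\square\neg q$.

\emph{A word game.} Fix a finite alphabet $\Sigma$, a border symbol $\#$, and a relation $\Theta$. A position is a word $\gamma\in\Sigma^N$, with $\gamma_0=\gamma_{N+1}=\#$. In each round the environment chooses bits $b_1,\dots,b_N$, and the controller must choose a word $\gamma'$ with
\[
(\gamma_{i-1},\gamma_i,\gamma_{i+1},b_i,\gamma_i')\in\Theta\quad\text{for all }i.
\]
The controller wins if it can continue forever.

For suitable fixed $\Sigma$ and $\Theta$, deciding the winner from the initial word is EXPTIME-hard. Indeed, alternating linear space equals deterministic time $2^{O(N)}$ \cite{CKS}, so some halting alternating Turing machine accepts an EXPTIME-hard language in linear space. We may assume that its branching steps are binary and change only the control state. Let words be configurations, with the control state stored in the scanned cell. Universal steps follow the bit at that cell, and existential steps are left to the controller. Accepting configurations repeat, and rejecting ones have no successor.

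Encode the pairs $(b,\gamma)\in\{0,1\}\times\Sigma$ by distinct nonzero vectors in $\{0,1\}^g$ with first entry $b$, and encode $\#$ by zero. Let $H\subseteq\{0,1\}^{4g}$ consist of the quadruples of codes allowed by $\Theta$, where the bit is read from the fourth code. For $c\in H$, define the affine function
\[
\ell_c(\xi)=\sum_{j:\,c_j=0}\xi_j+\sum_{j:\,c_j=1}(1-\xi_j).
\]
It equals $\norm{\xi-c}_1$ on $[0,1]^{4g}$.

\emph{The network.} Subsystem $i$ has state $(s_i,o_i,\xi_i,f_i,h_i,t_i,a_i,b_i)$ and input $(u_i,\nu_i)\in[0,1]^g\times[0,1]$. With $+$ denoting the next time step, the dynamics are
\begin{gather*}
s_i^+=u_i,\qquad o_i^+=(s_{i-1},s_i,s_{i+1}),\qquad \xi_i^+=(o_i,s_i),\\
f_i^+=\nu_i,\qquad h_i^+=(\nu_i+a_{i-1},\ \nu_i-a_i),\qquad t_i^+=t_i/2 .
\end{gather*}
Variables of missing neighbors are zero. Initially and at every later time, the environment sets $b_i\in[0,1]$ and $a_i\in[-1,1]$ freely, except that $a_N=1$. Initially, $s_i$ encodes $(0,\gamma_i)$ for the given word $\gamma$, $t_i=1$, and $o_i,\xi_i,f_i,h_i$ vanish.

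Besides the input bounds, $Z_i$ requires that all state entries lie in $[-2,2]$, that both entries of $h_i$ are at most $5/4$, and that the first entry of $u_i$ is within $1/2$ of $b_i$. The convex region $X_{i,q}$ is defined by
\[
t_i\le\tfrac38\qquad\text{and}\qquad \ell_c(\xi_i)\ge\tfrac13\big(f_i-\tfrac14\big)\quad\text{for all }c\in H .
\]
These data form a finite catalogue. Set $\eps=1/(100g)$. To falsify $q$, the controller has to raise a flag $\nu_i$ at a subsystem holding a legal quadruple. The variables $a_i$ let the environment choose that subsystem.

\emph{A win in the word game gives $\eps$-realizability.} The policy rounds each $b_i$ to a nearest bit, follows a winning strategy, and takes $u_i$ to be the code of that bit and the new symbol. It sets $\nu_i=1$ at the first index with $a_i\ge0$, and $\nu_i=0$ elsewhere. This index exists because $a_N\ge1-\eps$, and it satisfies $a_{i-1}\le0$. The entries of all $h_i$ are then at most $1+2\eps$, and all constraints hold.

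At times $0$ and $1$, the proposition $q$ is false because $t_i>3/8$. At time $k\ge2$, consider the subsystem flagged at time $k-1$. It has $f_i\ge1-\eps$, and $\xi_i$ is within $3\eps$ of some $c\in H$. Hence
\[
\ell_c(\xi_i)\le12g\eps<\tfrac13\big(\tfrac34-\eps\big),
\]
so $q$ is false again.

\emph{$0$-realizability gives a win in the word game.} Feed the environment's bits to a policy that enforces $\square\neg q$ with margin $0$, and keep all $a_j=1$. We claim that, for all $k\ge1$ and all $i$, the vector $(o_i(k),s_i(k))$ has $1$-norm distance less than $1/4$ from $H$.

Suppose that this fails for some $k$ and $i$. Change only $a(k)$, setting $a_j(k)=-1$ for $j<i$ and $a_j(k)=1$ for $j\ge i$. This leaves $o(k)$ and $s(k)$ unchanged. The constraints on $h(k+1)$ force $f_j(k+1)\le1/4$ for $j\ne i$. All $\xi_j(k+1)$ lie in the unit cube and $t_j(k+1)\le1/4$, so these subsystems are in their $q$-regions. Subsystem $i$ is in its $q$-region too, since $f_i(k+1)\le1$ and $\ell_c(\xi_i(k+1))\ge1/4$ for all $c\in H$. Thus $q$ holds at time $k+1$, a contradiction.

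Rounding the vectors $s_i(k)$ therefore gives codes whose quadruples lie in $H$. The first entry of the code at time $k\ge1$ is within $3/4$ of the bit $b_i(k-1)$, so it equals that bit. These codes depend only on bits supplied before time $k$. They define a winning strategy in the word game.

This proves hardness. The last assertion follows from $\mathrm P\ne\mathrm{EXPTIME}$.
\end{proof}

\begin{remark}
The subsystems in this proof are stable, and the signals $s_i,a_i$ that they send to neighbors do not depend on their internal inputs. The interconnection thus has no feedback loop, and small loop gains do not remove the hardness.
\end{remark}

\section{Case Studies}
\subsection{Room Temperature Control and Other Rings}
Call a ring \emph{homogeneous} if its subsystems are identical and the matrices $A_{i,i-1}$ and $A_{i,i+1}$ do not depend on $i$.

\begin{corollary}\label{cor:ring}
Fix the data of a homogeneous ring and margins $0\le\eps'<\eps\le1$, and let $\eta$ be as in \eqref{eq:par}. There are
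\[
r=O(1/\eta)\qquad\text{and}\qquad N_0=\exp\big(O(\eta^{-2}\log(1/\eta))\big)
\]
with the following property. If a positive $\omega$-regular specification is $\eps$-realizable for one size $N\ge N_0$, then one local controller, copied to all vertices, enforces it with margin $\eps'$ for every size $N\ge N_0$. The copies communicate within distance $r$ and need no global signal other than a clock. Their dependence on the clock is eventually periodic.
\end{corollary}

\begin{proof}
Take $r=\lceil\kappa^2/\eta\rceil$, the uniform weights, and $N_0=(2r+2)m$. The bound on $N_0$ follows from \eqref{eq:m} with $\bar n=n(2r+1)$. For $N\ge N_0$ all vertices have the same type, and $m$ balls with centers $2r+2$ apart form a kernel with empty core. Its game is the same for all such $N$. By Theorem~\ref{thm:main}(i) the controller wins this game, and it can do so with finite memory \cite{GTW}.

With an empty core, the moves in Step 2 use no measurements. Hence $y(k)$ is a fixed, eventually periodic sequence that every unit can generate itself. Identifying the balls by rotation makes all units identical. Theorem~\ref{thm:main}(ii) completes the proof.
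\end{proof}

The circular building in \cite{JSZ} has room temperatures
\[
T_i^+=(1-2\alpha-\alpha_e)T_i+\alpha(T_{i-1}+T_{i+1})+\alpha_h\nu_i(T_h-T_i)+\alpha_eT_e,
\]
with valve positions $\nu_i\in[0,1]$ and $T_h=55$. On $0\le T_i\le45$, the invertible change of input $u_i=\nu_i(T_h-T_i)$ gives the form \eqref{eq:dyn}, with
\[
Z_i=\{(T,u)\mid0\le T\le45,\ 0\le u\le T_h-T\},\qquad D_i=\{\alpha_eT_e\}.
\]
Corollary~\ref{cor:ring} therefore applies to all positive $\omega$-regular specifications over temperature intervals common to the rooms. An example is
\[
\square\,p_{\rm safe}\wedge\square\Diamond p_{\rm warm}\wedge\square\Diamond p_{\rm cool}.
\]
The switching automaton in \cite{JSZ} reads the label of the whole building. For these specifications, and up to the margin, a large building never needs that global measurement.

\subsection{A Network with an Exponential Cutoff}
We now show that $N_0$ cannot be polynomial in the inverse margin. Consider a ring with zero coupling and subsystems
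\[
c^+=c+u,\qquad s_0^+=u-a,\qquad s_1^+=u+a-1 .
\]
The environment sets $a\in[0,1]$ at every time, and $c=s_0=s_1=0$ initially. All states and inputs are constrained to $[-3,3]$. The regions of $p_0$, $p_1$, and $q$ are $s_0\le0$, $s_1\le0$, and $c\ge1/4$. For $\bar k\ge2$, consider the positive specification that $p_0\vee p_1$ holds at times $1,\dots,\bar k$ and $q$ holds at time $\bar k$.

If $N\ge2^{\bar k}$, this specification is not $0$-realizable. Give each binary word of length $\bar k$ to some subsystem as its sequence $a(0),\dots,a(\bar k-1)$. Suppose that $p_{b_k}$ holds at time $k+1$ for each $k<\bar k$. The subsystem with word $(b_k)$ then has $u(k)\le0$ for all $k<\bar k$, so $q$ fails at time $\bar k$.

If $N<2^{\bar k}$, the specification is $\eps$-realizable for $\eps=1/(16\bar k)$. Initially call all subsystems unserved. At each time $k<\bar k$, at least half of the unserved subsystems have $a\ge1/2$, or at least half have $a\le1/2$. Serve such a group with $u=1/2-2\eps$, and apply $u=-2\eps$ to all other subsystems. At the next time, $p_0$ holds in the first case and $p_1$ holds in the second. After $\bar k$ steps every subsystem has been served once, so
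\[
c(\bar k)\ge\tfrac12-(3\bar k+1)\eps\ge\tfrac14 .
\]
From then on, apply $u=-c$. All constraints hold along these runs.

Thus, for this fixed subsystem and the margins $\eps=1/(16\bar k)$ and $\eps'=0$, every cutoff as in Corollary~\ref{cor:ring} satisfies $N_0\ge2^{1/(16\eps)}$.

\section{Conclusion}
We studied networks of linear subsystems from a finite catalogue, with convex constraints and regions, on bounded-degree graphs with property A. For positive specifications, a finite game on boundedly many subsystems decides realizability up to any fixed margin, and its strategies refine to local controllers and a coordinator. Every invariance specification that is not positive leads instead to an EXPTIME-hard problem. The results do not cover general nonlinear subsystems or dense graphs, such as the Kuramoto network in \cite{JSZ}. It also remains open to close the gap between the two bounds on the cutoff, and to identify applications in which small kernels suffice.

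\end{document}
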